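# A complete criterion for identifying average treatment effects under no-interaction assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable does not by itself identify the average treatment effect. The usual remedy is to assume that certain variables do not interact, and many assumptions of this kind are known to be sufficient. We give a necessary and sufficient condition. We allow any number of measured and unmeasured baseline variables, any finite treatment, and any hierarchical list of permitted additive interactions in the treatment and outcome regressions. Apart from two extreme cases, identification is decided by the existence of a certain walk in a graph built from this list. When the criterion holds and the variables on the walk have enough levels, a generalized Wald ratio identifies the conditional average treatment effect for almost every propensity score. When it fails, the average effect is unidentified at every regular model. The criterion can be checked in polynomial time. It yields an infinite family of new identification formulae, and a companion criterion settles the effect among the treated.

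## 1 Introduction

The core instrumental variable (IV) assumptions only bound the average treatment effect (ATE) (Balke and Pearl, 1997). Point identification needs further structure. Levis, Kennedy and Keele (2024) collect the assumptions in use and show that they lead to one formula, the conditional Wald estimand.

Most of the assumptions that deliver the ATE say that an additive interaction is absent. Unmeasured confounders may be assumed not to interact with the treatment, or not to interact with the instrument (Wang and Tchetgen Tchetgen, 2018). More weakly, no confounder takes part in both interactions (Cui and Tchetgen Tchetgen, 2021). Levis et al. read this last condition structurally, as a division of the unmeasured variables into independent blocks that enter different terms of the model.

All of these conditions are sufficient, and the list is not claimed to be exhaustive. An analyst whose knowledge matches no entry cannot tell whether the ATE is out of reach or the right formula has yet to be found. For assumptions about absent *arrows*, the corresponding question was settled by Shpitser and Pearl (2006) and Huang and Valtorta (2006). Here we settle it for absent *interactions*, in studies with a single treatment and baseline variables.

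The analyst lists the sets of variables that may interact in the treatment regression, the outcome regression and the treatment effect. No variable has to be a valid instrument. Theorem 1 gives a graphical criterion on this list that is necessary for identification, and generically sufficient when enough levels are available. It has four main consequences.

1. With one valid instrument, the structural reading of Levis et al. is the weakest no-interaction assumption under which any formula identifies the ATE.
2. With several measured variables, the known strategies are the first members of an infinite family. The further members apply when every candidate instrument has a direct effect and interacts with confounders, and confounders also modify the treatment effect.
3. For a binary treatment the criterion involves the parity of a walk. With three or more treatment levels, the parity obstruction disappears.
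4. The effect among the treated (ATT) requires strictly stronger no-interaction assumptions than the ATE.

### 1.1 Other Related Work

The closest earlier results are sufficient conditions of two kinds. The first uses variation in the treatment regression that is absent from the outcome model. Besides the Wald estimand, this includes gene–environment interactions (Spiller et al., 2019), instrumented difference-in-differences (Ye et al., 2023), products of candidate instruments (Sun et al., 2023), and the projected instruments of Chen and Cui (2026). The second uses heteroscedasticity of the treatment (Lewbel, 2012; Tchetgen Tchetgen et al., 2021). Several of these results assume moment conditions, which may also hold through cancellation or parametric restrictions. Their no-interaction versions correspond to walks of length zero or one below. Brinch et al. (2017) combine additive separability with arm-specific outcome regressions, which we also use. To our knowledge, no earlier result characterizes the no-interaction assumptions that identify the ATE.

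Our notion of generic identification follows the literature on linear structural equations (Foygel et al., 2012). A parity condition of similar appearance governs single-factor models (Stanghellini, 1997; Vicard, 2000). One step of our proof is the free set argument of Kuratowski (1951).

## 2 Notation and Core Assumptions

We observe $(W,A,Y)$. The treatment $A$ takes values in $\{0,\dots,K\}$ and the outcome $Y$ is real. The vector $W=(W_1,\dots,W_d)$ contains candidate instruments and covariates alike. Until Section 3.5, each $W_i$ has finitely many levels, at least two, and every combination of levels has positive probability. There may be further covariates $X$ that are allowed to interact with everything. We work within a level of $X$ and suppress it until Section 4.

The unmeasured variables $U=(U_1,\dots,U_J)$ have unknown and unrestricted state spaces. A *term* is a subset of $\{W_1,\dots,W_d,U_1,\dots,U_J\}$. A *specification* consists of sets $N_1,\dots,N_J\subseteq[d]=\{1,\dots,d\}$ and three nonempty collections of terms, each closed under taking subsets. These are the treatment terms $\mathcal T_A$, the outcome terms $\mathcal T_Y$, and the effect terms $\mathcal T_\tau\subseteq\mathcal T_Y$. A *model* is a joint law of $W,U,A$ and integrable potential outcomes $Y(a)$ that satisfies the following.

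**Assumption 1 (Latent Unconfoundedness).** $Y=Y(A)$, and $Y(a)\perp\!\!\!\perp A\mid W,U$ for each $a$.

**Assumption 2 (Independent Blocks).** Given $W$, the $U_j$ are independent, and the conditional law of $U_j$ depends only on $W_{N_j}$.

**Assumption 3 (Permitted Interactions).** For each $a$,
$$P(A=a\mid W,U)=p_a=\sum_{T\in\mathcal T_A}p_{a,T},\qquad E\{Y(a)\mid W,U\}=g+h_a=\sum_{T\in\mathcal T_Y}g_T+\sum_{T\in\mathcal T_\tau}h_{a,T}.$$
Here $h_0=0$, and each summand is an arbitrary square-integrable function of the variables in $T$.

Unmeasured variables that may be dependent belong in one block. Putting $i\in N_j$ allows $W_i$ to be confounded with $U_j$. The usual independence and exclusion conditions for $W_i$ correspond to $i$ lying in no $N_j$ and $W_i$ in no outcome term.

A quantity is *identified at a model* if it has the same value in every model of the specification with the same law of $(W,A,Y)$. A model is *regular* if there are $\epsilon_0>0$ and a nondegenerate probability measure $\nu$ such that, almost surely, $p_a\ge\epsilon_0$ and the law of $Y(a)$ given $(W,U)$ is at least $\epsilon_0\nu$, for every $a$. For a binary outcome, this says that all conditional probabilities of $A$ and $Y(a)$ are bounded away from zero. Regularity is used only in the negative results.

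A hypothetical study of surgery will serve as a running example. Let $W_1$ indicate a surgeon with a high tendency to operate, and let $W_2$ be a randomized encouragement. Let $U_1$ be unrecorded severity and $U_2$ unrecorded frailty, with $N_1=N_2=\emptyset$. Suppose
$$p_1=\alpha_1(W_1,U_1)+\alpha_2(W_2,U_2),\qquad E\{Y(a)\mid W,U\}=g_1(W_1,U_1)+g_2(U_1,U_2)+a\,h(U_2).\tag{1}$$
Neither Wald estimand equals the ATE in general. The surgeon affects the outcome directly, while frailty modifies both the response to encouragement and the benefit of surgery.

## 3 Identification of Average Effects

All proofs for this section are in Appendix A.

### 3.1 Reduction to the Measured Variables

The *footprint* $\bar T\subseteq[d]$ of a term $T$ consists of the indices of its measured variables, together with $N_j$ for each $U_j\in T$. Two terms are *linked* if they share an unmeasured variable. We define five families of subsets of $[d]$. Each consists of the listed sets and all their subsets.

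| Family | Generating sets | What it governs |
|---|---|---|
| $\mathcal P$ | $\bar T$ for $T\in\mathcal T_A$ | propensity scores |
| $\mathcal G$ | $\bar T$ for $T\in\mathcal T_Y$ | counterfactual means |
| $\mathcal H$ | $\bar T$ for $T\in\mathcal T_\tau$ | conditional effects |
| $\mathcal C$ | $\bar T\cup\bar T'$ for linked $T\in\mathcal T_A$, $T'\in\mathcal T_Y$ | confounding in each arm |
| $\mathcal M$ | $\bar T\cup\bar T'$ for linked $T\in\mathcal T_A$, $T'\in\mathcal T_\tau$ | selection on treatment effects |

Thus $\mathcal H\subseteq\mathcal G$ and $\mathcal M\subseteq\mathcal C$. For a family $\mathcal K$, let $\mathcal F(\mathcal K)$ be the space of functions $\sum_{G\in\mathcal K}f_G(w_G)$. Note that $\mathcal F(\{\emptyset\})$ is the space of constants, whereas $\mathcal F(\emptyset)=\{0\}$. The case $\mathcal C=\emptyset$ is that of no unmeasured confounding.

The observed law determines
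$$\rho_a(w)=P(A=a\mid W=w),\qquad y_a(w)=E\{1(A=a)Y\mid W=w\}.$$
Write $m_a(w)=E\{Y(a)\mid W=w\}$. The conditional average treatment effect (CATE) is $\tau_a=m_a-m_0$, and the ATE is $E\tau_a(W)$.

**Lemma 1.** *In every model, $y_a=\rho_am_a+c_a$, where*
$$\rho_a\in\mathcal F(\mathcal P),\quad m_a\in\mathcal F(\mathcal G),\quad\tau_a\in\mathcal F(\mathcal H),\quad c_a\in\mathcal F(\mathcal C),\quad\sum_{a=0}^Kc_a\in\mathcal F(\mathcal M).$$

Call a vector of functions $u=(u_0,\dots,u_K)$ a *null direction* for $\rho$ if, with $b_a=\rho_au_a$,
$$u_a\in\mathcal F(\mathcal G),\quad u_a-u_0\in\mathcal F(\mathcal H),\quad b_a\in\mathcal F(\mathcal C)\ \text{ for all }a,\qquad\sum_{a=0}^Kb_a\in\mathcal F(\mathcal M).\tag{2}$$

**Lemma 2.** *(a) If two models have the same observed law, the difference of their vectors $m$ is a null direction. (b) Let $u$ be a null direction at a regular model. For every real $s$ close enough to zero, there is a regular model with the same observed law and with counterfactual means $m+su$.*

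Part (b) matches the entire law of $(W,A,Y)$. At a regular model, higher moments of $Y$ and inequality constraints therefore cannot restore identification. For given supports and a given $\rho$, Lemma 2 reduces the question to linear algebra. We next solve it in terms of the specification.

### 3.2 A Complete Criterion

Form a graph whose vertices are the nonempty sets $F\in\mathcal P$.

- Vertices are adjacent, written $F\sim F'$, if $F\cup F'\notin\mathcal C$. In particular, $F$ has a loop if $F\notin\mathcal C$.
- A vertex $F$ is *homogeneous* if $F\notin\mathcal M$.
- A vertex $F$ is *excluded* if $F\notin\mathcal G$.

A walk $F_0\sim F_1\sim\dots\sim F_\ell$, with $\ell\ge0$, is *identifying* if $F_0$ is homogeneous and one of the following holds:

- (i) $F_\ell$ is excluded;
- (ii) $\ell$ is odd and $F_\ell$ is homogeneous;
- (iii) $\ell=1$ and $K\ge2$.

Vertices may repeat. Every loop is an identifying walk, because $\mathcal M\subseteq\mathcal C$. Let $S$ be the union of the sets in $\mathcal P$.

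**Walk criterion.** *Either $\mathcal C=\emptyset$, or $S\notin\mathcal H$ and there is an identifying walk.*

The requirement $S\notin\mathcal H$ is mild. It says only that the CATE is not an arbitrary function of all the measured variables that predict treatment.

When the criterion holds, let $I$ be the union of the vertices of an identifying walk, or $I=\emptyset$ if $\mathcal C=\emptyset$. An *$L$-grid at $w$* is a product of ordered lists of distinct levels. The $i$th list begins with $w_i$, and has $L$ entries if $i\in I$ and two entries otherwise.

**Theorem 1.** *Fix a specification and a treatment level $a\ge1$.*

*(a) Suppose the walk criterion holds. There are an integer $L$ and polynomials $\Pi$, $\omega_{c,w'}$ in the values of $\rho$ on an $L$-grid such that, for every model, every $w$ and every $L$-grid $\mathcal L$ at $w$,*
$$\Pi(\rho)\,\tau_a(w)=\sum_{c=0}^K\sum_{w'\in\mathcal L}\omega_{c,w'}(\rho)\,y_c(w').\tag{3}$$
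*The polynomial $\Pi$ is not identically zero on $\mathcal F(\mathcal P)^K$. Hence, if each $W_i$ with $i\in I$ has at least $L$ levels, the CATE and ATE are identified whenever $(\rho_1,\dots,\rho_K)$ lies outside a Lebesgue-null subset of $\mathcal F(\mathcal P)^K$.*

*(b) Suppose the walk criterion fails. Whatever the supports, every regular model has the same observed law as a model in which $\tau_a$ is strictly larger at every $w$, and as one in which it is strictly smaller at every $w$. In particular, the ATE is identified at no regular model.*

Equation (3) is a generalized Wald ratio. The condition $\Pi(\rho)\ne0$ plays the role of IV relevance, and it involves only the observed law. For instance, let $K=1$ and $\mathcal H=\{\emptyset\}$, and let $F$ be both homogeneous and excluded. By Lemma 1, the ATE is the ratio of the mixed differences of $E(Y\mid W)$ and $\rho_1$ in the coordinates of $F$.

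The criterion can be understood as follows when the treatment is binary and the CATE is constant. The Wald ratio at a homogeneous vertex equals the ATE plus a bias $\beta_F$, which arises because $m_0$ varies with $w_F$. This bias is zero at an excluded vertex. An edge reveals $\beta_F+\beta_{F'}$, through an interaction in $E(AY\mid W)$ that confounding cannot produce. Walks of types (i) and (ii) are the ways of solving these equations for the ATE. The general proof must also handle effects and biases that are unknown functions of overlapping sets of variables.

**Remark 1.** Adjacency, homogeneity and exclusion are preserved when vertices are enlarged. It is therefore enough to search among the maximal sets of $\mathcal P$. A breadth-first search that records parity decides the criterion in time polynomial in the size of the list of maximal terms and sets $N_j$.

**Remark 2.** Our proof gives no explicit bound on $L$. A valid value and the polynomials in (3) can be computed by symbolic elimination on grids of increasing size, and the proof shows that this search ends.

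No universal value of $L$ exists. Take $K=1$ and let $\mathcal P$ be generated by the singletons. Let $\mathcal G$ contain all subsets of $[d]$, $\mathcal H$ all proper subsets, and $\mathcal C=\mathcal M$ all subsets omitting $1$. The last two families arise from the treatment term $\{U_1\}$ and the effect term $\{U_1,W_2,\dots,W_d\}$. The vertex $\{1\}$ has a loop. Let $W_1$ have $L$ levels and the other variables two. Then $\mathcal F(\mathcal C)^2$ has dimension $2^d$, and the condition $b_1/\rho_1-b_0/\rho_0\in\mathcal F(\mathcal H)$ imposes $L-1$ linear constraints. For generic $\rho$, this difference is zero only when $b_0=b_1=0$. By Lemma 2, identification of the CATE requires $L>2^d$.

### 3.3 Effects Among the Treated

For a binary treatment, the ATT equals $\{EY-Em_0(W)\}/P(A=1)$. It depends on the level of $m_0$ and not just on the contrast $\tau_1$.

**Theorem 2.** *Let $K=1$. Suppose that the walk criterion holds and, in addition, that $\mathcal M=\emptyset$ or the graph has a loop. Then $m_0$ and the ATT are identified in the generic sense of Theorem 1(a), with the loop as the chosen walk if $\mathcal M\neq\emptyset$. For every other specification, the ATT is identified at no regular model.*

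The structural mean model reviewed by Levis et al. (2024, Section 3.1.5) identifies the ATT, and needs a further assumption to reach the ATE. Theorem 2 shows that the order is reversed for assumptions of the form in Section 2.

### 3.4 Binary Instruments

For main-effects specifications, there is also a complete answer with binary instruments, and the formulae are explicit. Let $K=1$ and $W\in\{0,1\}^d$ with $d\ge2$. Suppose $\mathcal P$ is generated by the singletons and $\mathcal H=\{\emptyset\}$. The vertices are then the indices $1,\dots,d$, the CATE is a constant $\tau$, and $\rho_1(w)=\delta_0+\sum_i\delta_iw_i$.

Assume $\delta_1,\dots,\delta_d\ne0$, and define
$$D_if=\frac{f|_{w_i=1}-f|_{w_i=0}}{\delta_i},\qquad\Psi_i=D_i(y_0+y_1).$$
Thus $\Psi_i$ is the conditional Wald estimand for $W_i$. Let $\rho^{(i)}(w)$ be the value of $\rho_1$ after flipping coordinate $i$ of $w$.

**Theorem 3.** *In this setting, $\tau$ is identified at a regular model if and only if there is an identifying walk $i_0\sim\dots\sim i_\ell$ that uses no loop. Given such a walk, put*
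$$B_0=\Psi_{i_0},\qquad B_r=D_{i_r}\big\{D_{i_{r-1}}y_1-\rho^{(i_{r-1})}B_{r-1}\big\}.$$
*In every model, regular or not, $\tau=(-1)^\ell B_\ell$ for a walk of type (i), and $\tau=(\Psi_{i_\ell}-B_\ell)/2$ for a walk of type (ii). If all sets in $\mathcal G$ have at most one element, these formulae become, respectively,*
$$\tau=\Psi_{i_0}+\sum_{r=1}^\ell(-1)^r\Gamma_r,\qquad\tau=\frac12\Big\{\Psi_{i_0}+\Psi_{i_\ell}+\sum_{r=1}^\ell(-1)^r\Gamma_r\Big\},\tag{4}$$
*where $\Gamma_r=D_{i_{r-1}}D_{i_r}E(AY\mid W)$.*

### 3.5 Continuous Variables

With continuous variables, the condition on the number of levels disappears.

**Proposition 1.** *Let $W$ have a positive density on $[0,1]^d$. Consider models whose propensity scores $\rho_a$ are positive and real analytic on a neighborhood of the cube. If the walk criterion holds, the CATE is identified almost everywhere for a set of such propensity scores that is open and dense in the uniform norm. If it fails, the ATE is identified at no such regular model.*

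## 4 Estimation and Inference

The new formulae can be estimated by the standard one-step method (Chernozhukov et al., 2018). Return to finite $W$, and suppose the specification holds within each level of an arbitrary covariate vector $X$. Let $V$ collect the variables $1(W=w,A=c)$ and $1(W=w,A=c)Y$, and put $\eta(X)=E(V\mid X)$.

Fix a formula from Theorem 1 or Theorem 3 for each $w$, and average over $W$ given $X$. This expresses the ATE as $\xi=E\,\Phi\{\eta(X)\}$ for a known rational function $\Phi$. Let $\hat\eta$ be fitted on an independent sample, let $\mathbb P_n$ denote the average over $n$ independent observations, and define
$$\hat\xi=\mathbb P_n\varphi_{\hat\eta},\qquad\varphi_\eta=\Phi\{\eta(X)\}+\nabla\Phi\{\eta(X)\}^{\top}\{V-\eta(X)\}.$$

**Proposition 2.** *Suppose $Y$ is bounded, and $\eta$ and $\hat\eta$ take values in a fixed compact set on which the denominators of the chosen formulae do not vanish. Then, with $\|\cdot\|$ the $L_2(P)$ norm,*
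$$\hat\xi-\xi=(\mathbb P_n-P)\varphi_\eta+O_P\big(\|\hat\eta-\eta\|^2+n^{-1/2}\|\hat\eta-\eta\|\big).$$

The estimator is therefore root-$n$ consistent and asymptotically normal when $\|\hat\eta-\eta\|=o_P(n^{-1/4})$. It need not be efficient, because a specification may impose overidentifying restrictions.

## 5 Applications

We apply the criterion to three designs with a binary treatment.

### 5.1 One Valid Instrument

In the setting of Levis et al. (2024), $W=Z$ is a single instrument within a level of $X$. All $N_j$ are empty, $Z$ lies in no outcome term, and $\rho_1$ is not constant. Call $U_j$ a *confounder* if it lies in a treatment term and in an outcome term. Say that it *modifies compliance* if it shares a treatment term with $Z$, and that it *modifies the effect* if it lies in an effect term.

**Corollary 1.** *At a regular model, the ATE is identified if and only if no confounder is permitted to modify both compliance and the effect. It then equals the Wald estimand. The ATT is identified if and only if no confounder is permitted to modify compliance, or none is permitted to modify the effect.*

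Sufficiency is known from the work cited in Section 1. The new part is necessity, which rules out every other formula. The structural form of the condition of Cui and Tchetgen Tchetgen is thus complete for the ATE. The two conditions of Wang and Tchetgen Tchetgen are together complete for the ATT.

### 5.2 Two Imperfect Instruments

In the surgery example (1),
$$\mathcal C=\{\emptyset,\{1\},\{2\}\},\qquad\mathcal M=\{\emptyset,\{2\}\},\qquad\mathcal G=\{\emptyset,\{1\}\}.$$
Vertex 1 is homogeneous, vertex 2 is excluded, and they are adjacent. By (4),
$$\tau=\Psi_1-\frac{y_1(1,1)-y_1(1,0)-y_1(0,1)+y_1(0,0)}{\delta_1\delta_2}.$$
The randomized encouragement measures the exclusion bias of the surgeon instrument, although its own Wald estimand is not the ATE. By Theorem 2, the ATT is not identified.

If the encouragement is also allowed a direct main effect, no identifying walk remains. The same specification with three treatment options does satisfy the criterion, by clause (iii).

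### 5.3 Arbitrarily Long Walks

Take $d\ge2$ binary instruments with nonzero first-stage effects, and let all $N_j$ be empty. For each pair $i\le j$ with $j\ne i+1$, introduce a confounder $U_{ij}$ with treatment term $\{W_i,U_{ij}\}$ and outcome term $\{W_j,U_{ij}\}$. Let $\{U_{ii}\}$ be an effect term for $1<i<d$. Every instrument then has a direct effect and interacts with confounders in both regressions.

The graph is the path $1\sim2\sim\dots\sim d$. No vertex is excluded, and only the two ends are homogeneous. By Theorem 3, the ATE is identified at a regular model exactly when $d$ is even. In that case every identifying walk visits all $d$ instruments. No bound on the length of the walk can therefore be imposed in the criterion.

## 6 Discussion

The walk criterion replaces a list of sufficient conditions with a single test. If a specification passes, there is an identifying formula with an observable relevance condition. If it fails, point identification needs an assumption of a different kind.

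The scope of the result is set by Assumptions 1–3. It concerns additive interactions in conditional means, with unmeasured variables in conditionally independent blocks. It does not cover mediators, continuous treatments, or multiplicative restrictions such as those of Liu et al. (2026). Within its scope, a graphical criterion for variables with few levels remains open outside the setting of Theorem 3. There the walk criterion is still necessary, and Lemma 2 decides each instance.

## Appendix A. Proofs for Section 3

### Proof of Lemma 1

By Assumption 2, the conditional mean given $W$ of a function of the term $T$ depends only on $W_{\bar T}$. This gives the claims for $\rho_a$, $m_a$ and $\tau_a$. Likewise, the conditional covariance of functions of $T$ and $T'$ depends only on $W_{\bar T\cup\bar T'}$, and it is zero unless the terms are linked. Assumption 1 gives
$$c_a=\operatorname{Cov}(p_a,\,g+h_a\mid W)\in\mathcal F(\mathcal C).$$
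Since $\sum_ap_a=1$, we have $\sum_ac_a=\sum_a\operatorname{Cov}(p_a,h_a\mid W)\in\mathcal F(\mathcal M)$. ∎

### Proof of Lemma 2

Two models with the same observed law satisfy $c_a'-c_a=-\rho_a(m_a'-m_a)$. Part (a) thus follows from Lemma 1.

For (b), expand in indicators of cells to obtain finite sums, over disjoint index sets,
$$-b_a=\sum_{r\in R_a}\alpha_r\beta_r\quad(a\ge1),\qquad-\sum_{a=0}^Kb_a=\sum_{r\in R_0}\alpha_r\beta_r.\tag{5}$$
Here $\alpha_r$ depends only on $w_{\bar T_r}$ and $\beta_r$ only on $w_{\bar T_r'}$, for linked terms $T_r\in\mathcal T_A$ and $T_r'\in\mathcal T_Y$. For $r\in R_0$ we may take $T_r'\in\mathcal T_\tau$.

Let $\varsigma_r$ be independent uniform signs, independent of $(W,U)$. Append $\varsigma_r$ to one unmeasured variable shared by $T_r$ and $T_r'$. Also append a copy of $W_{N_j}$ to each $U_j$. The enlarged vector $U'$ satisfies Assumption 2, and any function of $W_{\bar T}$ is now a function of the term $T$.

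Put $\zeta_a=\sum_{r\in R_a}\varsigma_r\alpha_r$ and $\chi_a=\sum_{r\in R_a}\varsigma_r\beta_r$, and define
$$\dot p_0=\zeta_0-\sum_{c\ge1}\zeta_c,\qquad\dot p_a=\zeta_a-1(a=1)\zeta_0\quad(a\ge1),\qquad\dot\mu_a=\sum_{c\ge1}\chi_c+1(a=0)\chi_0.$$
These variables have mean zero given $(W,U)$, and $\sum_a\dot p_a=0$. By (5), $E(\dot p_a\dot\mu_a\mid W)=-b_a$ for every $a$, including $a=0$.

Since $\nu$ is nondegenerate, there is a compactly supported signed measure $\sigma$ with bounded density relative to $\nu$, total mass zero and first moment one. Let $Q_a$ be the law of $Y(a)$ given $(W,U)$. Given $(W,U')$, draw $A$ and the $Y(a)$ independently, using
$$p_a'=p_a+\epsilon\dot p_a,\qquad Q_a'=Q_a+(\epsilon\dot\mu_a+\epsilon^2u_a)\sigma.$$
For small $\epsilon$ these are probability distributions, and regularity is retained. Assumption 3 holds, with
$$g'=g+\epsilon\dot\mu_0+\epsilon^2u_0,\qquad h_a'=h_a-\epsilon\chi_0+\epsilon^2(u_a-u_0)\quad(a\ge1).$$
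The observed law is unchanged, because
$$E(p_a'Q_a'\mid W)-E(p_aQ_a\mid W)=\epsilon^2(\rho_au_a-b_a)\sigma=0.$$
The new counterfactual means are $m+\epsilon^2u$. Applying the construction to $-u$ covers $s<0$. ∎

### Proof of Theorem 1(b)

By Lemma 2, it suffices to find a null direction with $u_a-u_0>0$ everywhere. Since the criterion fails, $\mathcal C\ne\emptyset$.

If $S\in\mathcal H$, take $u_a=1/\rho_a$, $u_0=-1/\rho_0$, and all other entries zero. These functions depend only on $w_S$. The $b_c$ are constants with sum zero, so (2) holds.

Now suppose $S\notin\mathcal H$ and there is no identifying walk. Then $S\ne\emptyset$, so we can write each $\rho_c=\sum_F\rho_{c,F}(w_F)$ as a sum over vertices. There is no loop, so $\mathcal F(\mathcal P)\subseteq\mathcal F(\mathcal C)$. We construct numbers $\lambda_F$, equal to one at homogeneous vertices and zero at excluded vertices, such that $q=\sum_F\lambda_F\rho_{a,F}$ satisfies
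$$\rho_cq\in\mathcal F(\mathcal C)\quad\text{for all }c.\tag{6}$$

If $K\ge2$, let $\lambda_F$ be the indicator that $F$ is homogeneous. A homogeneous vertex $F$ is not excluded and has no neighbor. Hence $F\cup F'\in\mathcal C$ for every vertex $F'$, which gives (6).

If $K=1$, put $\lambda_F=(-1)^\ell$ when a walk of length $\ell$ leads from a homogeneous vertex to $F$. Put $\lambda_F=0$ when there is no such walk. This is well defined, since two walks of opposite parity would join to form a walk of type (ii). No excluded vertex is reached. Moreover, $\lambda_F+\lambda_{F'}=0$ whenever $F\sim F'$. Therefore
$$\rho_1q=\tfrac12\sum_{F,F'}(\lambda_F+\lambda_{F'})\rho_{1,F}\,\rho_{1,F'}\in\mathcal F(\mathcal C).\tag{7}$$
Since $\rho_0q=q-\rho_1q$, (6) follows.

In both cases, set $u_c=1(c=a)-q$. Then $u_c\in\mathcal F(\mathcal G)$, the differences $u_c-u_0$ are constant, and $b_c\in\mathcal F(\mathcal C)$ by (6). Finally,
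$$\sum_cb_c=\rho_a-q=\sum_F(1-\lambda_F)\rho_{a,F}\in\mathcal F(\mathcal M).$$
So $u$ is a null direction with $u_a-u_0=1$. ∎

### Proof of Theorem 1(a)

If $\mathcal C=\emptyset$, then $\rho_0\rho_a\tau_a=\rho_0y_a-\rho_ay_0$, which is (3). Otherwise $S\notin\mathcal H$, and we fix an identifying walk. Relabel the variables so that $I=\{1,\dots,k\}$.

The plan is to solve (2) over a field of rational functions on a very large grid. At a suitable point of that grid, the interaction restrictions become restrictions on which indeterminates can occur, and these force $u_a=u_0$. A linear dependence involves only finitely many equations, so the conclusion then descends to a finite grid.

**Step 1: a universal null direction.** Choose infinite sets $\Lambda_1,\dots,\Lambda_k$ of strictly increasing cardinality. Let $\Lambda_i=\{0,1\}$ for $i>k$, and put $\Lambda=\prod_i\Lambda_i$. Introduce an indeterminate $t_{F,c}(w_F)$ for every vertex $F$, every $c\ge1$ and every $w_F\in\prod_{i\in F}\Lambda_i$. Let $\mathbb K$ be the field of real rational functions in these indeterminates. Define
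$$\rho_c(w)=\sum_Ft_{F,c}(w_F)\quad(c\ge1),\qquad\rho_0=1-\sum_{c\ge1}\rho_c.$$

Index the finitely many conditions in (2) by $e$. Condition $e$ says that a linear form $\mathsf l_e(u;\rho)$ lies in a space $\mathcal F(\mathcal K_e)$. Let $\mathbb V$ be the $\mathbb K$-vector space whose basis consists of formal symbols $\mathsf u_c(w)$ and $\mathsf f_{e,G}(w_G)$, for $G\in\mathcal K_e$. Let $\overline{\mathbb V}$ be its quotient by the span of the vectors
$$\mathsf r_e(w)=\mathsf l_e\{\mathsf u(w);\rho(w)\}-\sum_{G\in\mathcal K_e}\mathsf f_{e,G}(w_G),\qquad w\in\Lambda.$$
Send the elements of a basis of $\overline{\mathbb V}$ to distinct new indeterminates. This gives an injective $\mathbb K$-linear map from $\overline{\mathbb V}$ to a larger field of rational functions. Write $u_c(w)$ and $f_{e,G}(w_G)$ for the images of the symbols, and put $b_c=\rho_cu_c$.

Then $u$ satisfies (2), with components $f_{e,G}$. Each value $f_{e,G}(w_G)$ involves only finitely many indeterminates.

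**Step 2: a free point.** For $i\in I$ and $w_{I\setminus\{i\}}$ given, consider all values $f_{e,G}(w_G)$ with $i\notin G$, as the binary coordinates vary. Let $\Omega_i(w_{I\setminus\{i\}})$ be the set of levels $z_i$ such that some $t_{F,c}(z_F)$ with $i\in F$ occurs in one of these values. This set is finite.

Choose $w_k^*,w_{k-1}^*,\dots,w_1^*$ in that order, with
$$w_i^*\notin\bigcup_{w_1,\dots,w_{i-1}}\Omega_i(w_1,\dots,w_{i-1},w_{i+1}^*,\dots,w_k^*).$$
This is possible because the union has smaller cardinality than $\Lambda_i$. It follows that $w_i^*\notin\Omega_i(w^*_{I\setminus\{i\}})$ for all $i\in I$.

For a vertex $F$ on the walk, let $x_F=(t_{F,1}(w_F^*),\dots,t_{F,K}(w_F^*))$. Call a rational function *free of* $x_F$ if it involves none of these $K$ indeterminates. At every point $w$ with $w_I=w_I^*$,
$$f_{e,G}(w_G)\text{ is free of }x_F\text{ whenever }F\not\subseteq G.\tag{8}$$
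At these points, and for vertices on the walk, we obtain three properties.

- **(P1)** If $F$ is excluded, each $u_c$ is free of $x_F$.
- **(P2)** If $F$ is homogeneous, $\sum_cb_c$ is free of $x_F$.
- **(P3)** If $F\sim F'$, each $b_c$ is the sum of a function free of $x_F$ and a function free of $x_{F'}$.

**Step 3: absence of poles.** Suppose $\ell\ge1$. We show that, at the same points,

- **(P4)** $b_c$ vanishes on the hyperplane $\rho_c=0$, meaning that $\rho_c$ divides its reduced numerator.

Call a rational function *pole-free* if its reduced denominator is divisible by none of the linear polynomials $\rho_c(w)$ with $w_I=w_I^*$. Sums of pole-free functions are pole-free. Each of these polynomials involves an entry of $x_F$ for every $F$ on the walk. So by (8), $f_{e,G}(w_G)$ is pole-free whenever $I\not\subseteq G$. The walk contains an edge, so no set in $\mathcal C$ contains $I$. Hence every $b_c(w)$ is pole-free.

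Fix $c\ge1$, and form the alternating sum of
$$u_c(w)-u_0(w)=\frac{b_c(w)}{\rho_c(w)}-\frac{b_0(w)}{\rho_0(w)}$$
over the binary coordinates in $S\setminus I$. If $S=I$, the sum has one term. Since $S\notin\mathcal H$, any $G\in\mathcal H$ that contains $I$ omits an index of $S\setminus I$, and its component cancels in the sum. The sum is therefore pole-free.

The denominators $\rho_c(w)$ and $\rho_0(w)$ in the sum are pairwise nonproportional. Indeed, changing a coordinate in $S$ changes the indeterminates that occur, and only $\rho_0$ has a constant term. A pole of one summand along its own denominator could not be cancelled by any other summand. This proves (P4).

**Step 4: following the walk.** Fix one point $w^*$ extending $w_I^*$, and evaluate everything there. We show that $u_0=\dots=u_K$.

*The walk uses a loop at $F$.* By (P3), $b_c$ is free of $x_F$. By (P4), its numerator is divisible by $\rho_c$, which involves $x_F$. Hence $b_c=0$, and $u_c=0$ for all $c$. In the remaining cases, consecutive vertices are distinct.

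*The walk has type (i).* By (P1), each $u_c$ is free of $x_{F_\ell}$. Suppose $u_c$ is free of $x_{F_r}$ for some $r\ge1$. Differentiating $b_c=\rho_cu_c$ in an entry of $x_{F_r}$ that occurs in $\rho_c$ gives $\pm u_c$. By (P3), this derivative is free of $x_{F_{r-1}}$. By induction, every $u_c$ is free of $x_{F_0}$. The derivative of $\sum_{c'}b_{c'}$ in the $c$th entry of $x_{F_0}$ is then $u_c-u_0$, and it is zero by (P2).

The other two cases use a description of $b_c$ along an edge $F\sim F'$ of the walk. Write $x_F=(x_1,\dots,x_K)$ and $x_{F'}=(z_1,\dots,z_K)$. Put $x_0=-\sum_{c\ge1}x_c$ and $z_0=-\sum_{c\ge1}z_c$. Let $\mathbb F$ be the field generated over $\mathbb R$ by all the other indeterminates. Then $\rho_c=x_c+z_c+r_c$ with $r_c\in\mathbb F$. By (P3), $b_c=\phi_c+\psi_c$ with $\phi_c\in\mathbb F(x)$ and $\psi_c\in\mathbb F(z)$.

Complete $x_c$ and $z_c$ to linear coordinate systems $(x_c,x')$ and $(z_c,z')$. By (P4), $\phi_c(x_c,x')=-\psi_c(-x_c-r_c,z')$. Both sides therefore depend on $x_c$ alone. Regarding $\phi_c$ as a rational function of one variable over $\mathbb F$, we obtain
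$$b_c=\phi_c(x_c)-\phi_c(-z_c-r_c).\tag{9}$$
If the derivatives $\phi_0',\dots,\phi_K'$ all equal one element $\kappa\in\mathbb F$, then $b_c=\kappa\rho_c$, and so $u_c=\kappa$ for all $c$. It remains to find an edge where this holds.

*The case $K\ge2$.* Use the edge $F_0\sim F_1$. By (P2) and (9), $\phi_c'(x_c)=\phi_0'(x_0)$ for each $c\ge1$. Since $K\ge2$, the elements $x_c$ and $x_0$ are algebraically independent over $\mathbb F$. Both sides thus lie in $\mathbb F$, as required.

*The case $K=1$, with a walk of type (ii).* Each $x_F$ is now a single indeterminate. Say that $F$ has *shift* $s$ if $-\partial b_0/\partial x_F$ is obtained from $\partial b_1/\partial x_F$ by replacing $x_F$ with $x_F-s$. By (P2), homogeneous vertices have shift zero.

Along an edge, write $\rho_1=x+z+r$ with $x=x_F$ and $z=x_{F'}$. Equation (9) gives
$$\frac{\partial b_1}{\partial x}=\phi_1'(x),\quad-\frac{\partial b_0}{\partial x}=\phi_0'(-x),\quad\frac{\partial b_1}{\partial z}=\phi_1'(-z-r),\quad-\frac{\partial b_0}{\partial z}=\phi_0'(z+r-1).$$
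If $F$ has shift $s$, then $\phi_0'(-x)=\phi_1'(x-s)$ identically in $x$. Substituting $x=1-z-r$ shows that $F'$ has shift $1-s$.

Since $\ell$ is odd, $F_\ell$ has shift one. It is homogeneous, so it also has shift zero. On the edge $F_\ell\sim F_{\ell-1}$ we therefore have
$$\phi_1'(x-1)=\phi_0'(-x)=\phi_1'(x).$$
A periodic rational function over a field of characteristic zero is constant. Hence $\phi_0'$ and $\phi_1'$ equal the same element of $\mathbb F$.

**Step 5: return to a finite grid.** We have shown that $u_a(w^*)=u_0(w^*)$. The map in Step 1 is injective, so $\mathsf u_a(w^*)-\mathsf u_0(w^*)$ is a finite $\mathbb K$-linear combination of the $\mathsf r_e(w')$. Clearing denominators gives an identity in $\mathbb V$,
$$\Pi_0(t)\{\mathsf u_a(w^*)-\mathsf u_0(w^*)\}=\sum_{e,w'}\gamma_{e,w'}(t)\,\mathsf r_e(w'),\tag{10}$$
with polynomial coefficients and $\Pi_0\ne0$. Only finitely many levels occur in (10), so they lie in an $L$-grid at $w^*$ for some $L$. The identity remains true when real numbers replace the indeterminates and the symbols.

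On this grid, the map from real values of $t$ to $(\rho_1,\dots,\rho_K)\in\mathcal F(\mathcal P)^K$ is a linear surjection. Choose an affine right inverse $t(\rho)$ whose image contains a point where $\Pi_0\ne0$. Then $\Pi(\rho)=\Pi_0\{t(\rho)\}$ is not identically zero.

Take any model and any $L$-grid at $w$, and identify that grid with the one above. In (10), substitute $t(\rho)$ for $t$ and $m_c$ for $\mathsf u_c$. For the symbols $\mathsf f_{e,G}$, substitute the components, supplied by Lemma 1, of the functions $m_c$, $\tau_c$, $\rho_cm_c-y_c$ and $\sum_c(\rho_cm_c-y_c)$. Each $\mathsf r_e(w')$ becomes $0$, $y_c(w')$ or $\sum_cy_c(w')$. This proves (3).

Finally, restriction to a grid maps $\mathcal F(\mathcal P)$ onto its counterpart on that grid. So for each of the finitely many $w$, the set where $\Pi$ vanishes is Lebesgue null. ∎

### Proof of Theorem 2

Suppose the walk criterion holds. If $\mathcal M=\emptyset$, then $m_0=y_0+y_1-\rho_1\tau_1$, and Theorem 1(a) applies. If $\mathcal M\neq\emptyset$ and there is a loop, Step 4 gives $u_0(w^*)=0$. Step 5, applied to $\mathsf u_0(w^*)$, then gives (3) with $m_0$ in place of $\tau_a$.

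For the converse, we exhibit a null direction with $Eu_0(W)\ne0$ and apply Lemma 2. If $\mathcal M\ne\emptyset$ and there is no loop, then $\mathcal P\subseteq\mathcal C$, and $u_0=u_1=1$ is a null direction. In all remaining cases the walk criterion fails, and we use the proof of Theorem 1(b). If $S\in\mathcal H$, it gives $u_0=-1/\rho_0$. Otherwise there is no identifying walk and hence no loop, so we may assume $\mathcal M=\emptyset$. Every vertex is then homogeneous, and the construction gives $u_0=-\rho_1$. ∎

### Proof of Theorem 3

Let $\beta_i=D_im_0=D_im_1$. By Lemma 1, $y_0+y_1=m_0+\rho_1\tau+(c_0+c_1)$. Hence $\Psi_i=\tau+\beta_i$ when $i$ is homogeneous. Also $\beta_i=0$ when $i$ is excluded.

The product rule $D_i(\rho_1f)=f+\rho^{(i)}D_if$ gives
$$D_iy_1-\rho^{(i)}\beta_i=m_1+D_ic_1.$$
If $i\sim j$ and $i\ne j$, then $D_jD_ic_1=0$ and $D_j\rho^{(i)}=1$. For any constant $\kappa$, it follows that
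$$D_j\{D_iy_1-\rho^{(i)}(\beta_i+\kappa)\}=\beta_j-\kappa.$$
By induction, $B_r=\beta_{i_r}+(-1)^r\tau$, which gives both formulae. If all sets in $\mathcal G$ have at most one element, each $B_r$ is constant. The recursion is then $B_r=\Gamma_r-B_{r-1}$, and (4) follows.

Conversely, suppose every identifying walk uses a loop. Two distinct vertices with loops would be homogeneous and adjacent, so there is at most one loop. As $d\ge2$, this also gives $\mathcal C\ne\emptyset$. If there is no loop, Theorem 1(b) applies.

Suppose vertex 1 has the loop. Define $\lambda_i$ as in the proof of Theorem 1(b), using only walks without loops. Then $\lambda_1=1$. Write $\rho_1=\sum_i\theta_i(w_i)$ with $\theta_1=\frac12+\delta_1(w_1-\frac12)$, absorbing the remaining constant in $\theta_2$. With this choice, $\theta_1-\theta_1^2$ is constant.

Put $q=\sum_i\lambda_i\theta_i$, $u_0=-q$ and $u_1=1-q$. Modulo $\mathcal F(\mathcal C)$, we have $\rho_1\equiv q\equiv\theta_1$, and the expansion in (7) gives $\rho_1q\equiv\theta_1^2$. Hence $b_1\equiv-b_0\equiv\theta_1-\theta_1^2\equiv0$. The other conditions in (2) hold as before, so Lemma 2 shows that $\tau$ is not identified. ∎

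### Proof of Proposition 1

Lemma 1 holds almost everywhere, so (3) holds for almost every choice of grid levels. The value of $\Pi(\rho)$ is an analytic function of those levels. If it is nonzero on one grid, it is nonzero on almost every grid. Fubini's theorem then identifies $\tau_a$ almost everywhere.

Nonvanishing on a fixed grid is an open condition on $\rho$. For density, interpolate each component to find a vector of polynomials $\pi\in\mathcal F(\mathcal P)^K$ with $\Pi(\rho+\pi)\ne0$ on that grid. Then $\Pi(\rho+s\pi)\ne0$ for all but finitely many $s$.

For the converse, use the expansion
$$\rho_c(w)=\sum_{G\subseteq[d]}\ \sum_{G'\subseteq G}(-1)^{|G\setminus G'|}\rho_c(w_{G'},0).$$
Mixed differences in a set $G\notin\mathcal P$ vanish almost everywhere, and hence everywhere by continuity. So $\rho_c$ has smooth components, and so do the null directions in the proof of Theorem 1(b).

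Extend each component of the functions in (5) to a smooth periodic function on a larger cube, and expand it in products of sines and cosines. The coefficients decay faster than any power. Splitting each coefficient equally in magnitude between the two factors gives (5) with countable sums and $\sum_r(\|\alpha_r\|_\infty+\|\beta_r\|_\infty)<\infty$. The perturbations in the proof of Lemma 2 are then bounded, and that proof applies. ∎

## Appendix B. Proofs for Sections 4 and 5

### Proof of Proposition 2

Near the given compact set, $\Phi$ agrees with a smooth function of compact support. Taylor's theorem therefore gives
$$|P\varphi_{\hat\eta}-\xi|=\big|P\{\Phi(\hat\eta)+\nabla\Phi(\hat\eta)^{\top}(\eta-\hat\eta)-\Phi(\eta)\}\big|\le C\|\hat\eta-\eta\|^2.$$
Since $V$ is bounded, $\|\varphi_{\hat\eta}-\varphi_\eta\|\le C\|\hat\eta-\eta\|$. Chebyshev's inequality, conditional on the training sample, gives $(\mathbb P_n-P)(\varphi_{\hat\eta}-\varphi_\eta)=O_P(n^{-1/2}\|\hat\eta-\eta\|)$. Adding the two bounds proves the claim. ∎

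### Proof of Corollary 1

The graph has one vertex, which is excluded, and $m_0$ and $\tau_1$ are constant. The vertex is homogeneous exactly when no confounder may modify both compliance and the effect. In that case, Lemma 1 shows that $E(Y\mid Z)-\tau_1\rho_1(Z)$ is constant, which is the Wald identity. Otherwise the walk criterion fails, and Theorem 1(b) applies.

No confounder may modify the effect exactly when $\mathcal M=\emptyset$. In that case the ATT equals the ATE. No confounder may modify compliance exactly when the vertex has a loop. In that case $y_0-m_0\rho_0$ is constant, which identifies $m_0$ because $\rho_0$ is not constant. If neither condition holds, Theorem 2 shows that the ATT is not identified. ∎
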